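\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\db}[1]{[\![#1]\!]}

\title{Regularity Thresholds for Uniqueness of the Continuity Equation of Controllable Linear Systems under Rough Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how regular a feedback law must be for the closed-loop continuity equation of a controllable linear system $\dot x=Ax+Bu$ to have at most one probability solution with locally bounded density. Suppose the feedback has, locally and in the $L^2$ sense in time and space, $s_j$ derivatives along the range of $[B~AB~\cdots~A^jB]$, where $s_0>1$ and $s_0\geq s_1\geq\cdots$. We prove uniqueness if
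\[
s_j+\max_{i<j}\frac{1-s_j/s_i}{2(j-i)}>1\qquad\text{for every } j\geq1 .
\]
If the reverse strict inequality holds for some $j$, we construct a continuous feedback with this regularity and bounded closed-loop divergence for which uniqueness fails. The borderline case is left open. In particular, for feedback that is smooth in the actuated directions, the critical exponent is $1-\frac{1}{2\nu-2}$, where $\nu\geq2$ is the controllability index. Thus the Kalman rank condition lowers the one derivative required by the DiPerna--Lions theory.

The uniqueness theorem also holds for nonlinear control-affine systems with a triangular structure, including the underactuated static feedback linearizable ones. It allows equally rough triangular disturbances in every component of the dynamics.
\end{abstract}

\section{Introduction}

This paper concerns the transport of probability densities by feedback laws that have less than one derivative. Let $f_0,\dots,f_n$ be smooth vector fields on $\Rd$, and consider the control system
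\begin{equation}\label{eq:sys}
\dot\omega(t)=f_0(\omega(t))+\sum_{i=1}^n u_i f_i(\omega(t)).
\end{equation}
Under a feedback $u(t,x)$, a distribution of states evolves according to
\begin{equation}\label{eq:ce}
\partial_t\rho+\nabla\cdot(V\rho)=0,\qquad \rho(0,\cdot)=\rho_0,
\end{equation}
where $V=f_0+\sum_i u_if_i$. The Benamou--Brenier problem for \eqref{eq:sys} and the controllability problem for \eqref{eq:ce} both look for a pair $(\rho,u)$ with prescribed initial and final densities \cite{CH,DMR,E}. For such a pair to guarantee that the feedback steers the ensemble, $\rho$ must be the only solution generated by $u$.

Elamvazhuthi \cite{E} obtained transporting feedback laws whenever the associated Kantorovich problem is feasible, and pointed out that the general theory of continuity equations rarely applies to optimal controls. For optimal feedback in linear quadratic problems, and in driftless problems without singular minimizers, he derived uniqueness from the Hamilton--Jacobi--Bellman equation. That argument depends on optimality. It leaves open whether the structure of the control system itself gives uniqueness for all feedback laws of some low regularity.

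The theory of DiPerna--Lions \cite{DL} and Ambrosio \cite{A} requires one derivative of $V$. For general vector fields this cannot be replaced by any H\"older exponent below one, even if the divergence vanishes \cite{ABC}. Structure can help. In a cascade, a subsystem needs no derivatives in the variables that drive it \cite{LL}, but feedback closes the loop and destroys the cascade. Contact vector fields in Heisenberg groups are treated in \cite{ASVV}. The work closest to ours is that of Champagnat and Jabin \cite{CJ}. They proved well-posedness of the flow of the double integrator $\ddot y=u(y)$ for $u\in H^{3/4}\cap L^\infty$. They also showed that their stability estimate needs half a derivative, and left the optimal exponent open. Longer triangular chains with H\"older coefficients have been studied in the presence of Brownian noise \cite{CHM}.

Our goal is to find the critical regularity for every controllable linear system, without noise. Let $D_j$ be the range of $[B~AB~\cdots~A^jB]$, and let $m\geq1$ be the first index with $D_m=\Rd$. Suppose the feedback has $s_j$ derivatives along $D_j$, locally in $L^2$ in time and space. Since the subspaces are nested, we take $s_0\geq\dots\geq s_m>0$, and we allow the value $\infty$. For $\bs=(s_0,\dots,s_m)$ define
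\begin{equation}\label{eq:gamma}
\gamma_0=s_0,\qquad
\gamma_j=s_j+\max_{0\leq i<j}\frac{1-s_j/s_i}{2(j-i)},\qquad
\gamma(\bs)=\min_{0\leq j\leq m}\gamma_j,
\end{equation}
with $\gamma_j=\infty$ if $s_j=\infty$.

We first prove that if $\gamma(\bs)>1$, then \eqref{eq:ce} has at most one probability solution with locally bounded density and the usual integrability of the flux. This solution is carried by a deterministic flow. The result holds for nonlinear systems with a triangular structure, and allows rough triangular disturbances in the unactuated components. See Theorem \ref{thm:unique}. Next, for every controllable linear system with $m\geq1$ and every $\bs$ with $s_0>1$ and $\gamma(\bs)<1$, we construct a continuous feedback of regularity $\bs$ that admits two different bounded solutions. See Theorem \ref{thm:sharp}.

For example, for the equation
\begin{equation}\label{eq:high}
y^{(\nu)}=u(t,y,\dot y,\dots,y^{(r-1)}),\qquad 1\leq r\leq \nu-1,
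\end{equation}
the critical Sobolev or H\"older exponent of $u$ is $1-\frac1{2r}$. The simplest case, $\nu=2$, lowers the exponent of \cite{CJ} to any number above $1/2$. From order three on, the different directions compete. For $y^{(3)}=u(t,y,\dot y)$, with $s_2$ derivatives in $y$ and $s_1\geq s_2$ derivatives in $\dot y$, the condition $\gamma(\bs)>1$ reads
\[
s_2>\frac34\qquad\text{or}\qquad \frac1{s_1}+\frac1{s_2}<2 .
\]
We do not decide the case $\gamma(\bs)=1$, and we do not treat general bracket generating systems. Our class of solutions is also smaller than the class of measure-valued solutions considered in \cite{E}.

The mechanism is the following. By the Kalman condition, the adjoint flow moves a high frequency quickly out of the region of frequency space in which the feedback is rough. Hence the effects of the feedback at different times are almost orthogonal, as in velocity averaging \cite{GLPS}. The difficulty is to prove this along closed-loop trajectories, which are not yet known to form a flow. We show that it holds along any family of curves that are almost parallel at a range of scales. Conversely, averaging on short time intervals makes trajectories almost parallel on longer ones. Finitely many alternations of these two facts give the theorem.

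Integrating the oscillations of the field along trajectories is the idea of \cite{CJ}. The use of Young integration for averaged fields comes from \cite{CG}, and our induction on scales is in the spirit of \cite{G}. The counterexample is inspired by the separation of pairs of particles in random velocity fields \cite{LR}.

\section{Notation and Assumptions}

In this section we state the hypotheses and fix the notation used in the proofs.

\begin{assumption}\label{as:tri}
\textbf{(Triangular system)}
There are involutive distributions $D_0\subsetneq\dots\subsetneq D_m=T\Rd$ of constant rank, with $m\geq1$, such that $f_1,\dots,f_n$ are sections of $D_0$ and $D_{l+1}=D_l+[f_0,D_l]$ for $l<m$.
\end{assumption}

A controllable linear system satisfies this assumption if its {\it controllability index} $\nu$, the least integer with ${\rm rank}\,[B~\cdots~A^{\nu-1}B]=d$, is at least $2$. In that case $m=\nu-1$. The assumption also holds for underactuated systems that are everywhere locally equivalent to a controllable linear system by static feedback \cite{JR}.

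By the Frobenius theorem, there are local {\it adapted coordinates} $z=(z_0,\dots,z_m)$, $z_l\in\R^{d_l}$, in which $D_l$ is spanned by $\partial_{z_0},\dots,\partial_{z_l}$. Given $s_0\geq\dots\geq s_m>0$, let $H^{\bs}$ be the Sobolev space with Fourier weight $1+\sum_l|\zeta_l|^{s_l}$. Because the exponents are ordered, membership in $H^{\bs}$ means having, for each $l$, $s_l$ derivatives in $L^2$ along the leaves of $D_l$. Applying the usual properties of Sobolev spaces leaf by leaf, we see that $H^{\bs}_{\rm loc}$ is independent of the adapted coordinates and is stable under multiplication by smooth functions. The value $s_l=\infty$ means that every finite order is required.

\begin{assumption}\label{as:reg}
\textbf{(Regularity $\bs$)}
The closed-loop field is a Borel function
\[
V(t,x)=f_0(x)+\sum_{i=1}^nu_i(t,x)f_i(x)+w(t,x),
\]
where the components of $u$ and $w$ belong to $L^2(0,T;H^{\bs}_{\rm loc})$. In adapted coordinates, the $l$-th block of the disturbance $w$ depends only on $(t,z_l,\dots,z_m)$.
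\end{assumption}

An {\it admissible solution} of \eqref{eq:ce} is a narrowly continuous curve of probability measures $\mu_t=\rho(t,\cdot)dx$, $t\in[0,T]$, that solves \eqref{eq:ce} in the sense of distributions, such that $\rho$ is bounded on compact subsets of $[0,T]\times\Rd$ and
\[
\int_0^T\int_{\Rd}\frac{|V(t,x)|}{1+|x|}\,d\mu_t(x)\,dt<\infty .
\]
By the superposition principle \cite[Theorem 3.4]{AC}, such a curve is the family of time marginals of a probability measure on $C([0,T];\Rd)$ concentrated on integral curves of $V$.

For a continuous function $\phi$ on a compact interval $J$, its $q$-variation $\Var_q(\phi;J)$ is the supremum of $(\sum|\phi(t_{c+1})-\phi(t_c)|^q)^{1/q}$ over partitions of $J$. It is subadditive over adjacent intervals. The norm
\[
\|\phi\|_{q,J}=\sup_J|\phi|+\Var_q(\phi;J)
\]
is submultiplicative. Young's inequality \cite{Y} implies that, for $1\leq p<2$ and $q\in\{p,2\}$,
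\begin{equation}\label{eq:young}
\Var_q\Big(\int^{\cdot}\phi\,dG;J\Big)\leq C_p\|\phi\|_{p,J}\Var_q(G;J).
\end{equation}

Functions on $\Td=\Rd/2\pi\mathbb{Z}^d$ are regarded as periodic functions on $\Rd$. The letter $k$ denotes a tuple $(k_0,\dots,k_m)$ with $k_l\in\{1,2,4,\dots\}$, and $\kappa=\max_lk_l$. The {\it block} $k$ consists of the frequencies $\zeta\in\mathbb{Z}^d$ with $|\zeta_l|\leq k_l$ for all $l$, and $|\zeta_l|>k_l/2$ whenever $k_l>1$. The blocks partition $\mathbb{Z}^d$, and $\sum_k\kappa^{-\varepsilon}<\infty$ for every $\varepsilon>0$.

Let $\mathcal{F}_k$ be the space of square integrable functions $g(t,z)$, $z\in\Td$, with spatial frequencies in the block $k$. For a multi-index $\alpha=(\alpha_0,\dots,\alpha_m)$, put $k^{-\alpha}=\prod_lk_l^{-|\alpha_l|}$. The operator $k^{-\alpha}\partial^\alpha$ is an $L^2$ contraction of $\mathcal{F}_k$. For $g\in\mathcal{F}_k$ and a continuous curve $\omega$ we define
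\[
[g]_{q,\omega,J}=\Var_q\Big(\int^{\cdot}g(t,\omega(t))\,dt;J\Big),\qquad
\db{g}_{q,\omega,J}=\sum_\alpha\frac{k^{-\alpha}}{\alpha!}[\partial^\alpha g]_{q,\omega,J}.
\]
Constants implicit in $\lesssim$ never depend on the frequencies.

\section{Analysis}

We begin by reducing the problem to a periodic perturbation of a chain of integrators. We then prove the averaging estimate, the uniqueness theorem and its converse, and finish with some special cases.

\subsection{Normal Form and Frequency Decomposition}

Assume $\gamma(\bs)>1$. Replacing the infinite exponents by one large number preserves this inequality, so we take all $s_l$ finite until Section \ref{sec:non}. Fix
\[
0<\sigma\leq\tfrac12\quad\text{with}\quad 1+4\sigma\leq\gamma(\bs),\qquad p=\frac{2}{1+\sigma}.
\]
The proof below shows that $d_l\leq d_{l-1}$. Let $\pi_l:\R^{d_{l-1}}\to\R^{d_l}$ be the projection on the first $d_l$ coordinates. Define the nilpotent matrix $S$ by $(Sz)_0=0$ and $(Sz)_l=\pi_lz_{l-1}$.

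\begin{lemma}\label{lem:normal}
\textbf{(Normal form)}
Under Assumptions \ref{as:tri} and \ref{as:reg}, every point has a neighborhood, relatively compact in a chart and mapped into $(-1,1)^d$, on which the closed-loop equation is
\begin{equation}\label{eq:normal}
\dot z=Sz+b(t,z).
\end{equation}
Here $b=(b^0,\dots,b^m)\in L^2(0,T;H^{\bs}(\Td))$, and $b^l$ depends only on $(t,z_l,\dots,z_m)$.
\end{lemma}

\begin{proof}
Write $f_0=(F_0,\dots,F_m)$ in adapted coordinates. Assumption \ref{as:tri} says that, for $l\geq1$, $F_l$ depends only on $z_{l-1},\dots,z_m$ and $\partial_{z_{l-1}}F_l$ is onto.

Set $\Psi_m=z_m$. Suppose $\Psi_l(z_l,\dots,z_m)$ has been defined, with $\partial_{z_l}\Psi_l$ invertible. Its derivative $f_0\Psi_l$ along $f_0$ depends only on $z_{l-1},\dots,z_m$ and is a submersion in $z_{l-1}$. Append suitable coordinates of $z_{l-1}$ to it to obtain $\Psi_{l-1}$, with $\partial_{z_{l-1}}\Psi_{l-1}$ invertible near the given point. The functions $\Psi_l$ are adapted coordinates in which $f_0-Sz$ is a section of $D_0$.

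Hence \eqref{eq:normal} holds locally with a field $b$ of the stated structure. Moving the given point to the origin only adds a constant to $b$. Finally, multiply $b^l$ by a cutoff in the variables $z_l,\dots,z_m$ and extend it periodically.
\end{proof}

Write $b=\sum_kb_k$ with $b_k\in\mathcal{F}_k$. Each $b_k$ has the same triangular structure as $b$. Put $\bar k_i=\max_{l\leq i}k_l$ and
\[
\tau_k=\min\Big\{1,\ \min_{i<j}\big(\bar k_i/k_j\big)^{1/(j-i)}\Big\}\in[\kappa^{-1},1].
\]
This number plays the role of the time that a frequency can spend in the block $k$ under the adjoint flow. The next lemma is where the exponent \eqref{eq:gamma} enters.

\begin{lemma}\label{lem:block}
We have $\tau_k^{1/2}\|b_k\|_{L^2}\lesssim\kappa^{-1-4\sigma}$. In particular, $\|b_k\|_{L^2}\lesssim\kappa^{-1/2-4\sigma}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max_lk_l^{s_l}$, so that $\|b_k\|_{L^2}\lesssim\Lambda^{-1}$ and $\bar k_i\leq\Lambda^{1/s_i}$. Choose $j$ with $k_j=\kappa$. If $j=0$, the claim follows from $\Lambda\geq\kappa^{s_0}$. Otherwise let $i$ attain the maximum in $\gamma_j$, and put $a=1/(2(j-i))$. Since $\gamma(\bs)>1$, every $s_l$ exceeds $1/2$, so $a/s_i<1$. Using $\Lambda\geq\kappa^{s_j}$, we get
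\[
\tau_k^{1/2}\Lambda^{-1}\leq\Lambda^{-1+a/s_i}\kappa^{-a}\leq\kappa^{-s_j+as_j/s_i-a}=\kappa^{-\gamma_j}.\qedhere
\]
\end{proof}

We also need to compare averages along curves that differ by less than a wavelength.

\begin{lemma}\label{lem:shift}
Let $g\in\mathcal{F}_k$, $q\in\{p,2\}$ and $0<\varepsilon\leq1$. If $k_l\|\phi_l\|_{p,J}\leq\varepsilon$ for all $l$, then
\[
\Var_q\Big(\int^{\cdot}\big(g(t,\omega+\phi)-g(t,\omega)\big)dt;J\Big)\lesssim\varepsilon\,\db{g}_{q,\omega,J}.
\]
In particular, $[g]_{q,\omega+\phi,J}\lesssim\db{g}_{q,\omega,J}$.
\end{lemma}

\begin{proof}
Since $g(t,\cdot)$ is a trigonometric polynomial of bounded degree, the integrand is the series $\sum_{\alpha\neq0}\phi^\alpha\partial^\alpha g(t,\omega)/\alpha!$, which converges absolutely in $L^1(J)$. Apply \eqref{eq:young} to each term, using $\|\phi^\alpha\|_{p,J}\leq\varepsilon k^{-\alpha}$.
\end{proof}

\subsection{Averaging along Almost Parallel Curves}

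Fix a block $k$. For $0<\tau\leq1$ define
\[
K_l=K_l(\tau)=\max_{0\leq j\leq m}k_j\tau^{(j-l)_+},\qquad |z|_\tau=\max_lK_l|z_l| .
\]
The numbers $K_l$ are nondecreasing in $\tau$, and
\begin{equation}\label{eq:K}
k_l\leq K_l\leq\kappa,\qquad \tau K_{l+1}\leq K_l\leq K_{l+1}.
\end{equation}
Consequently $|\tau Sz|_\tau\leq|z|_\tau$, and $|e^{tS}z|_\tau\leq3|z|_\tau$ for $|t|\leq\tau$. On an interval $J$ of length $\tau$ we write
\[
\|\phi\|_J=\max_lK_l(\tau)\|\phi_l\|_{p,J}.
\]
The {\it deviation} of two curves $\omega,\omega'$ from the time $t_0$ is the curve
\[
\phi(t)=\omega(t)-\omega'(t)-e^{(t-t_0)S}\big(\omega(t_0)-\omega'(t_0)\big).
\]
It does not change when a solution of $\dot z=Sz$ is added to either curve.

\begin{definition}
A family $\G$ of continuous curves $I_0\to[-1,1]^d$ is \textbf{$(k,N)$-parallel} if the following holds for every interval $J\subseteq I_0$ and every $t_0\in J$. Whenever $\omega,\omega'\in\G$ satisfy $|\omega(t_0)-\omega'(t_0)|_{|J|}\leq N^{m+2}$, their deviation from $t_0$ satisfies $\|\phi\|_J\leq1$.
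\end{definition}

The curves in the following proposition need not solve any differential equation.

\begin{proposition}\label{prop:avg}
\textbf{(Averaging)}
Let $H\geq1$ be an integer, let $\kappa$ be large in terms of $H$, and put $N=\lceil\kappa^{1/H}\rceil$. Let $\G$ be $(k,N)$-parallel on an interval $I_0$ of length at most $1$. For every $g\in\mathcal{F}_k$ there is a Borel function $\mathcal{A}$ on $\Rd$ such that $[g]_{2,\omega,I_0}\leq\mathcal{A}(\omega(\min I_0))$ for all $\omega\in\G$, and
\[
\|\mathcal{A}\|_{L^2(\Rd)}\leq C_H\,N^{(m+2)d}\,\tau_k^{1/2}\,\|g\|_{L^2(I_0\times\Td)} .
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $H$. The intervals of {\it generation} $h$ are obtained by cutting $I_0$ into $N^h$ equal parts. Let $h_*$ be the first generation whose length is less than $N^m\tau_k$. Since $\tau_k\geq\kappa^{-1}\geq N^{-H}$, we have $h_*\leq H$.

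Let $J=[t_J,t_J+\tau]$ be of generation $h\leq h_*$. Put $B_\tau=\{y:|y|_\tau\leq N^{m+1}\}$, $R_0=0$ and $R_{h+1}=3(R_h+2)$. We enlarge $\G$ to the family of curves on $J$
\[
\G_J=\big\{\omega(t)+e^{(t-t_J)S}y:\ \omega\in\G,\ y\in R_hB_\tau\big\}.
\]
For large $\kappa$ we have $12+6R_H\leq N$. Parallelism of $\G$ then gives, for $\omega,\omega'\in\G_J$ with deviation $\phi$ from $t_0\in J$,
\begin{equation}\label{eq:par}
\omega(t_0)-\omega'(t_0)\in12B_\tau\quad\Longrightarrow\quad\|\phi\|_J\leq1 .
\end{equation}
Define
\[
\mathcal{M}_Jg(z)=\sup\{[g]_{2,\omega,J}:\ \omega\in\G_J,\ \omega(t_J)=z\},
\]
with $\sup\emptyset=0$. By its $L^2$ norm we mean the infimum of the $L^2$ norms of its Borel majorants. Let $E_h$ be the best constant such that
\[
\|\mathcal{M}_Jg\|_{L^2(\Rd)}\leq E_h\|g\|_{L^2(J\times\Td)}
\]
for all $J$ of generation $h$ and all $g\in\mathcal{F}_k$. We have to bound $E_0$.

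\medskip
\noindent{\it Step 1. Reduction to exactly parallel families.}
Choose a maximal collection of curves $\omega_a\in\G_J$ such that $\omega_a(t_J)-\omega_{a'}(t_J)\notin B_\tau$ for $a\neq a'$. The sets $\omega_a(t_J)+B_\tau$ cover the initial points of $\G_J$, and the sets $\omega_a(t_J)+\frac12B_\tau$ are disjoint. All the sets $\omega_a(t)+6B_\tau$ lie in a Euclidean ball of radius $CN^{m+2}$. In particular,
\begin{equation}\label{eq:count}
\sum_a|B_\tau|\lesssim N^{(m+2)d}.
\end{equation}
For each $t\in J$, the sets $\omega_a(t)+6B_\tau$ have bounded overlap. Indeed, if two of them meet, then \eqref{eq:par} gives $\omega_a(t_J)-\omega_{a'}(t_J)\in37B_\tau$. By comparison of volumes, this leaves a bounded number of $a'$ for each $a$.

Put $\omega_{a,y}(t)=\omega_a(t)+e^{(t-t_J)S}y$. If $\omega\in\G_J$ starts at $\omega_a(t_J)+y$ with $y\in B_\tau$, then $\|\omega-\omega_{a,y}\|_J\leq1$ by \eqref{eq:par}. Lemma \ref{lem:shift} yields $[g]_{2,\omega,J}\lesssim\db{g}_{2,\omega_{a,y},J}$. Since each $k^{-\alpha}\partial^\alpha$ is a contraction of $\mathcal{F}_k$, Minkowski's inequality gives
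\begin{equation}\label{eq:red}
E_h^2\lesssim\sup_{J,g}\ \sum_a\int_{B_\tau}[g]^2_{2,\omega_{a,y},J}\,dy .
\end{equation}
Here and in the rest of the proof, $g\in\mathcal{F}_k$ is normalized by $\|g\|_{L^2(J\times\Td)}=1$.

For $h=h_*$ we use $[g]^2_{2,\omega,J}\leq\tau\int_J|g(t,\omega(t))|^2dt$. The maps $e^{tS}$ preserve volume. The bounded overlap and the periodicity of $g$ therefore give
\begin{equation}\label{eq:base}
E_{h_*}^2\lesssim N^{(m+2)d}\tau\leq N^{(m+2)d+m}\tau_k .
\end{equation}

\medskip
\noindent{\it Step 2. Almost orthogonality.}
Let $h<h_*$, and let $J_1,\dots,J_N$ be the subintervals of $J$ of the next generation. Fix $a$ and set
\[
G_c(y)=\int_{J_c}g(t,\omega_{a,y}(t))\,dt,\qquad\text{so that}\qquad\sup|G_c|\lesssim\kappa^{d/2}.
\]
Rescale a fixed smooth bump to get a function $\chi$ with $1_{B_\tau}\leq\chi\leq1_{2B_\tau}$. Split it as $\chi=\chi'+\chi''$, where $\chi'$ has Fourier support in $\{\eta:|\eta_l|\leq N^{-m}K_l\text{ for all }l\}$ and $\|\chi''\|_{L^2}\leq C_LN^{-L}|B_\tau|^{1/2}$ for every $L$.

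We claim that the Fourier supports of the functions $\chi'G_c$ have bounded overlap. As $N^m\tau_k\leq\tau\leq1$, the definition of $\tau_k$ provides an index $i$ with $K_i\geq N^m\bar k_i$. The maximum defining $K_i$ is therefore attained at some $j>i$, that is, $K_i=k_j\tau^{j-i}$. In particular $k_j>1$, and $K_j=k_j$ by \eqref{eq:K}.

Given $\zeta\in\Rd$, put $\zeta(t)=e^{-(t-t_J)S^{\top}}\zeta$ and $P(t)=\zeta_i(t)$. Then $P$ is a vector polynomial of degree at most $m$. Since the maps $\pi_l^\top$ are isometric embeddings, $|P^{(j-i)}|=|\zeta_j|$. Suppose $\zeta$ belongs to the Fourier support of $\chi'G_c$. Then, for some $t\in J_c$, we have $\zeta(t)=\xi+\eta$ with $\xi$ in the block $k$ and $|\eta_l|\leq3N^{-m}K_l$ for all $l$. At this time,
\[
|P(t)|\leq4N^{-m}K_i,\qquad \tau^{j-i}|P^{(j-i)}(t)|\geq K_i/4 .
\]
By the second inequality and equivalence of norms on polynomials, some component of $P$ has supremum $\gtrsim K_i$ on $J$. Recall the Remez inequality: a real polynomial of degree at most $m$ is bounded in modulus by $\varepsilon$ times its supremum on $J$ only on a subset of $J$ of measure at most $4\varepsilon^{1/m}|J|$. Hence $\{t\in J:|P(t)|\leq4N^{-m}K_i\}$ is covered by $m$ intervals of total length $\lesssim\tau/N$. It meets a bounded number of the $J_c$, which proves the claim.

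By Plancherel's theorem, for every $Q\subseteq\{1,\dots,N\}$,
\begin{equation}\label{eq:orth}
\Big\|\chi\sum_{c\in Q}G_c\Big\|_{L^2}^2\lesssim\sum_{c\in Q}\|\chi G_c\|^2_{L^2}+C_LN^{2-2L}\kappa^d|B_\tau| .
\end{equation}

\medskip
\noindent{\it Step 3. The recursion.}
We use the Rademacher--Menshov decomposition. Every subinterval of $J$ consists of at most two pieces, each lying in a single $J_c$, and a run of whole intervals $J_c$. Every run is a disjoint union of dyadic blocks of indices, with at most two of each size, and disjoint runs use different blocks. Hence
\[
[g]_{2,\omega_{a,y},J}\lesssim\Big(\sum_c[g]^2_{2,\omega_{a,y},J_c}\Big)^{1/2}
+\sum_{0\leq v\leq\log_2N}\Big(\sum_{|Q|=2^v}\Big|\sum_{c\in Q}G_c(y)\Big|^2\Big)^{1/2},
\]
where $Q$ runs over dyadic blocks. We square, integrate over $B_\tau$, apply \eqref{eq:orth} and sum over $a$. By \eqref{eq:count} and $\kappa\leq N^H$, the error terms for each $v$ add up to $O(\kappa^{-1})$ if $L$ is large. Since $|G_c(y)|\leq[g]_{2,\omega_{a,y},J_c}$, we obtain
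\[
\sum_a\int_{B_\tau}[g]^2_{2,\omega_{a,y},J}\,dy\lesssim(\log N)^2\Big(\sum_c\sum_a\int_{2B_\tau}[g]^2_{2,\omega_{a,y},J_c}\,dy+\kappa^{-1}\Big).
\]
For $y\in2B_\tau$, the restriction of $\omega_{a,y}$ to $J_c$ belongs to $\G_{J_c}$. This follows from $B_\tau\subseteq B_{\tau/N}$ and the choice of $R_{h+1}$. The map $y\mapsto\omega_{a,y}(t_{J_c})$ preserves volume and sends $2B_\tau$ into $\omega_a(t_{J_c})+6B_\tau$. By bounded overlap, the sum over $a$ on the right is
\[
\lesssim\|\mathcal{M}_{J_c}g\|^2_{L^2}\leq E_{h+1}^2\|g\|^2_{L^2(J_c\times\Td)} .
\]
Now \eqref{eq:red} gives $E_h^2\lesssim(\log N)^2(E_{h+1}^2+\kappa^{-1})$. We iterate at most $H$ times and use \eqref{eq:base} and $\kappa^{-1}\leq\tau_k$ to find
\[
E_0^2\lesssim(\log N)^{2H}N^{(m+2)d+m}\tau_k\lesssim N^{2(m+2)d}\tau_k .\qedhere
\]
\end{proof}

\subsection{Uniqueness of the Continuity Equation Solution}

Fix a compact interval $I\subseteq[0,T]$ of length at most $1$. We single out the solutions of \eqref{eq:normal} along which the average of $b$ has more than one derivative, at first only on short time intervals.

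\begin{definition}\label{def:good}
Let $M\geq1$ and $0\leq\theta\leq1$. An absolutely continuous solution $\omega:I\to[-1,1]^d$ of \eqref{eq:normal} is \textbf{$(M,\theta)$-good} if $b(t,\omega(t))=\sum_kb_k(t,\omega(t))$ for almost every $t$ and, for every $k$,
\begin{align}
\sum_\alpha\frac{k^{-\alpha}}{\alpha!}\|\partial^\alpha b_k(\cdot,\omega(\cdot))\|_{L^2(I)}&\leq M\kappa^{-1/2-\sigma},\label{eq:g1}\\
\db{b_k}_{p,\omega,J}&\leq M\kappa^{-1-\sigma}\quad\text{if } J\subseteq I,\ |J|\leq\kappa^{-\theta}.\label{eq:g2}
\end{align}
It is \textbf{$\theta$-good} if it is $(M,\theta)$-good for some $M$.
\end{definition}

These are Borel conditions on $\omega$. By the Cauchy--Schwarz inequality, \eqref{eq:g1} implies \eqref{eq:g2} for $\theta=1$. Our aim is to reach $\theta=0$. The triangular structure of $b$ is used in the next lemma.

\begin{lemma}\label{lem:two}
Let $\omega,\omega'$ be $(M,\theta)$-good, let $r>0$, and let $J\subseteq I$ have length $\tau\leq r^\theta$. If $\|\omega_j-\omega'_j\|_{p,J}\leq r$ for all $j\geq l$, then
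\[
\Var_p\Big(\int^{\cdot}\big(b^l(t,\omega)-b^l(t,\omega')\big)dt;J\Big)\lesssim Mr\tau^{\sigma/8}.
\]
\end{lemma}

\begin{proof}
We show that the block $k$ contributes at most $CMr\min\{\kappa^{-\sigma},\kappa\tau^{1/2}\}$. The minimum is at most $\kappa^{-\sigma/2}\tau^{\sigma/8}$, so summing over $k$ will prove the lemma. Note that \eqref{eq:g1} gives $\db{b_k}_{p,\omega,J}\leq M\tau^{1/2}$, and likewise for $\omega'$.

Suppose $\kappa r\leq1$. Then $\tau\leq\kappa^{-\theta}$, so \eqref{eq:g2} applies to $J$. We have $b^l_k(t,\omega')=b_k^l(t,\omega+\phi)$ with
\[
\phi=(0,\dots,0,\omega'_l-\omega_l,\dots,\omega'_m-\omega_m).
\]
Lemma \ref{lem:shift} with $\varepsilon=\kappa r$ gives the bound.

Suppose $\kappa r>1$. Then $J$ is a union of at most $1+\tau\kappa^\theta\leq2\kappa r$ intervals of length at most $\kappa^{-\theta}$. By \eqref{eq:g2}, $[b_k]_{p,\omega,J}\leq2Mr\kappa^{-\sigma}$. Also $[b_k]_{p,\omega,J}\leq M\tau^{1/2}\leq Mr\kappa\tau^{1/2}$. The same estimates hold for $\omega'$, and the triangle inequality gives the bound.
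\end{proof}

\begin{lemma}\label{lem:parallel}
\textbf{(Good curves are almost parallel)}
\begin{enumerate}
\item Let $\theta>0$, $(m+2)/H<\theta\sigma/8$ and $N=\lceil\kappa^{1/H}\rceil$. If $\kappa$ is large in terms of $M,\theta,H$, then the $(M,\theta)$-good curves are $(k,N)$-parallel on every interval $I_0\subseteq I$ of length at most $\kappa^{-\theta}$.
\item Two $0$-good curves that agree at one time agree on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $J\subseteq I_0$ have length $\tau$, let $t_0\in J$, and suppose $|\omega(t_0)-\omega'(t_0)|_\tau\leq N^{m+2}$. The deviation from $t_0$ satisfies
\begin{equation}\label{eq:dev}
\phi_l(t)=\int_{t_0}^t\pi_l\phi_{l-1}\,dt'+\int_{t_0}^t\big(b^l(t',\omega)-b^l(t',\omega')\big)dt',
\end{equation}
where the first term is absent for $l=0$. The number $\Delta=\|\omega-\omega'\|_J$ is finite, and $\Delta\leq6N^{m+2}+\|\phi\|_J$.

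By \eqref{eq:K}, Lemma \ref{lem:two} applies with $r=(1+\Delta)/K_l$. Indeed $K_j\geq K_l$ for $j\geq l$, and $r\geq\kappa^{-1}$ gives $\tau\leq r^\theta$. Using $\tau K_l\leq K_{l-1}$ in \eqref{eq:dev}, we get
\[
K_l\|\phi_l\|_{p,J}\leq2K_{l-1}\|\phi_{l-1}\|_{p,J}+CM\tau^{\sigma/8}(1+\Delta).
\]
By induction on $l$,
\[
\|\phi\|_J\lesssim M\kappa^{-\theta\sigma/8}\big(N^{m+2}+\|\phi\|_J\big).
\]
For large $\kappa$ this implies $\|\phi\|_J\leq1$.

For the second part, suppose $\omega(t_0)=\omega'(t_0)$, so that $\phi=\omega-\omega'$. For $J\ni t_0$ put $r=\max_l\|\phi_l\|_{p,J}$. When $\theta=0$, Lemma \ref{lem:two} holds for every $r>0$. So \eqref{eq:dev} gives $r\lesssim(\tau+M\tau^{\sigma/8})r$. Thus $r=0$ if $\tau$ is small in terms of $M$, and we cover $I$ in finitely many steps.
\end{proof}

We now alternate between Proposition \ref{prop:avg} and Lemma \ref{lem:parallel}.

\begin{proposition}\label{prop:good}
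\textbf{(Almost every trajectory is good)}
Let $\mathbb{P}$ be a finite measure concentrated on solutions $I\to[-1,1]^d$ of \eqref{eq:normal}. Suppose its time marginals have uniformly bounded densities. Then $\mathbb{P}$-almost every curve is $0$-good.
\end{proposition}

\begin{proof}
By the bound on the marginals and Lemma \ref{lem:block}, the left side of \eqref{eq:g1} has $L^2(\mathbb{P})$ norm $\lesssim\kappa^{-1/2-4\sigma}$. Multiplying by $\kappa^{1/2+\sigma}$ and summing over $k$, we see that almost every curve satisfies \eqref{eq:g1} for some $M$. Also $b=\sum_kb_k$ almost everywhere in $I\times\Td$, and hence at almost every time along almost every curve. So almost every curve is $1$-good.

It suffices to prove that, for $\theta>0$ and each integer $M$, almost every curve in the set $\G$ of $(M,\theta)$-good curves is $\theta'$-good, where $\theta'=\max\{\theta-\sigma,0\}$.

Choose $H$ with $(m+2)d/H<\theta\sigma/8$. For large $\kappa$, cut $I$ into equal intervals $I_0$ of length between $\kappa^{-\theta}/2$ and $\kappa^{-\theta}$. By Lemma \ref{lem:parallel}, Proposition \ref{prop:avg} applies to $\G$ on each of them. Using the bound on the marginals at the left endpoints, we obtain for $g\in\mathcal{F}_k$
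\[
\int_\G\sum_{I_0}[g]^2_{2,\omega,I_0}\,d\mathbb{P}\lesssim\kappa^{\sigma}\tau_k\|g\|^2_{L^2(I\times\Td)} .
\]
We also have the elementary bound $\int[g]^2_{1,\omega,I}\,d\mathbb{P}\lesssim\|g\|^2_{L^2}$. By the choice of $p$, $\Var_p\leq\Var_1^\sigma\Var_2^{1-\sigma}$. H\"older's inequality and $\tau_k\geq\kappa^{-1}$ now give
\[
\Big\|\max_{I_0}[g]_{p,\omega,I_0}\Big\|_{L^2(\G,\mathbb{P})}\lesssim\kappa^{\sigma}\tau_k^{1/2}\|g\|_{L^2}.
\]
Apply this to $g=k^{-\alpha}\partial^\alpha b_k$ and sum with weights $1/\alpha!$. By Lemma \ref{lem:block},
\[
\Big\|\max_{I_0}\db{b_k}_{p,\omega,I_0}\Big\|_{L^2(\G,\mathbb{P})}\lesssim\kappa^{-1-3\sigma}.
\]
Multiply by $\kappa^{1+2\sigma}$ and sum over $k$. For almost every $\omega\in\G$ we get a constant $M'$ such that $\db{b_k}_{p,\omega,I_0}\leq M'\kappa^{-1-2\sigma}$ for all blocks with large $\kappa$ and all the corresponding $I_0$.

An interval of length at most $\kappa^{-\theta'}$ meets $O(\kappa^\sigma)$ of the $I_0$. Hence \eqref{eq:g2} holds for these blocks, with $\theta'$ and a constant depending on $\omega$. The finitely many remaining blocks are covered by \eqref{eq:g1}.
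\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:unique}
\textbf{(Uniqueness above the threshold)}
Let Assumptions \ref{as:tri} (triangular system) and \ref{as:reg} (regularity $\bs$) hold with $\gamma(\bs)>1$.
\begin{enumerate}
\item There is a Borel map $Z$ from a Borel subset of $\Rd$ to the integral curves of $V$, with $Z_0(x)=x$, such that for every admissible solution $Z$ is defined $\mu_0$-almost everywhere and $\mu_t=(Z_t)_\#\mu_0$. In particular, \eqref{eq:ce} has at most one admissible solution for each initial density.
\item Suppose in addition that $|V|/(1+|x|)$ and $\nabla\cdot V$ belong to $L^1(0,T;L^\infty(\Rd))$. Then every bounded initial probability density has an admissible solution, which is bounded. Moreover, $Z$ is the unique regular Lagrangian flow of $V$. That is, up to null sets it is the only measurable choice of an integral curve from almost every point such that $(Z_t)_\#dx\leq C\,dx$ for some $C$ and all $t$.
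\end{enumerate}
\end{theorem}

\begin{proof}
Cover $\Rd$ by countably many open sets $O$ as in Lemma \ref{lem:normal}. Consider the compact intervals $I\subseteq[0,T]$ of length at most $1$ with endpoints in $\mathbb{Q}\cup\{T\}$. Let $\G_*$ be the Borel set of integral curves $\omega$ of $V$ on $[0,T]$ with the following property: whenever $\omega(I)\subset O$, the restriction $\omega|_I$ is $0$-good in the chart of $O$.

The set of times at which two curves of $\G_*$ agree is closed. It is also open in $[0,T]$ by Lemma \ref{lem:parallel}. So evaluation at time $0$ is injective on $\G_*$. By the Lusin--Souslin theorem, its image is Borel and it has a Borel inverse $Z$.

Let $\mathbb{P}$ be a probability measure on integral curves whose marginals have locally bounded densities, uniformly in time. For each pair $(O,I)$, apply Proposition \ref{prop:good} to the restriction of $\mathbb{P}$ to $\{\omega(I)\subset O\}$. This shows that $\mathbb{P}(\G_*)=1$. Hence $\mathbb{P}$ is the image of its initial marginal under $Z$. The superposition principle now gives the first part.

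For the second part, mollify $V$ in space. The resulting flows transport $\rho_0$ to densities bounded by $C\|\rho_0\|_\infty$, where $C=\exp\int_0^T\|\nabla\cdot V\|_\infty dt$. The growth condition makes these densities tight. A weak limit is an admissible solution with the same bound. Taking $\rho_0$ uniform on larger and larger balls shows that $Z$ is defined almost everywhere and that $(Z_t)_\#dx\leq C\,dx$. Any other regular Lagrangian flow sends the uniform measure on a ball to a measure $\mathbb{P}$ as above, so it agrees with $Z$ almost everywhere.
\end{proof}

\subsection{Non-uniqueness below the Threshold}\label{sec:non}

The next theorem shows that the exponent \eqref{eq:gamma} cannot be improved for linear systems when $s_0>1$. This remains so without disturbances, and with H\"older bounds that are uniform in time.

\begin{theorem}\label{thm:sharp}
\textbf{(Non-uniqueness below the threshold)}
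Let $(A,B)$ be controllable with controllability index $m+1\geq2$. Suppose $s_0>1$ and $\gamma(\bs)<1$. Then there is a feedback $u(t,x)=Kx+\tilde u(t,x)$ with the following properties.
\begin{enumerate}
\item The function $\tilde u$ is bounded, continuous on $[0,T]\times\Rd$ and smooth for $t>0$. Uniformly in $t$, it belongs to $H^{\bs}_{\rm loc}$ and is of class $C^{s_l}$ along $D_l$ for each $l$. It is constant along $D_l$ if $s_l=\infty$.
\item The field $V=Ax+Bu$ has bounded divergence.
\item Equation \eqref{eq:ce} has two different admissible solutions with the same initial density. Both are bounded and compactly supported.
\end{enumerate}
\end{theorem}

\begin{proof}
By Brunovsk\'y's theorem \cite{B}, there are a matrix $K$ and linear coordinates in which $A+BK=S$ and the range of $B$ is the $z_0$-space. Let $y_l$ be the first coordinate of $z_l$. We use a single scalar input $v$, acting by
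\[
\dot y_0=v(t,y),\qquad\dot y_l=y_{l-1}\quad(1\leq l\leq m).
\]

\noindent{\it Step 1. A random feedback.}
Choose $j$ with $\gamma_j<1$. Then $j\geq1$ and $s_j<1$. Put
\[
\lambda=\max_{i<j}\frac{1-s_j/s_i}{j-i}>0,
\]
so that $s_j+\lambda/2<1$. Fix $0<\beta<\lambda/2$ with $4\beta\leq1-s_j-\lambda/2$. Let
\[
t_q=2^{-q},\qquad\kappa_q=\exp\big((1-\beta)^{-q}\big).
\]
Then $\kappa_{q-1}=\kappa_q^{1-\beta}$, and $C^q=\kappa_q^{o(1)}$ for every constant $C$. We take $q_0$ large, with $t_{q_0}\leq T$. For $q>q_0$ write $\kappa=\kappa_q$ and
\[
\varepsilon=\kappa^{-2\beta},\qquad L=\lceil\kappa^{\lambda-\beta}\rceil,\qquad
\delta=\frac{\varepsilon}{L}\leq\kappa^{-\lambda-\beta},\qquad W=\frac{2^{(j+1)q}}{\kappa_{q-1}} .
\]
The $q$-th {\it layer} is the interval $[t_q,t_q+\varepsilon]$. It is divided into $L$ intervals $[r_c,r_c+\delta]$.

Let $\psi\in C_c^\infty(0,1)$ be nonnegative with integral one, and let $\vartheta_{q,c}$ be independent uniformly distributed angles. On $[r_c,r_c+\delta]$ set
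\begin{align*}
v(t,y)&=\frac{W}{\sqrt L\,\delta}\,\psi\Big(\frac{t-r_c}{\delta}\Big)\cos\big(\vartheta_{q,c}+\kappa\Phi_c(t,y)\big),\\
\Phi_c(t,y)&=\sum_{l\leq j,\ s_l<\infty}\frac{(r_c-t)^{j-l}}{(j-l)!}\,y_l .
\end{align*}
Outside the layers set $v=0$.

At each time, $v$ is a plane wave. Its amplitude is at most
\[
CW\sqrt L/\varepsilon=\kappa^{-1+\lambda/2+5\beta/2+o(1)}\leq\kappa^{-s_j-\beta}.
\]
For $l\leq j$, its frequency in $y_l$ is at most $\kappa\delta^{j-l}\leq\kappa^{s_j/s_l}$, and it depends on no other variable. Thus the first property holds for every choice of the angles. So does the second, because $s_0>1$ gives $|\partial_{y_0}v|\leq1$.

\medskip
\noindent{\it Step 2. The effect of one layer.}
Consider two trajectories $y,y'$ started at a time $t_Q$, $Q\geq q$, from deterministic points of a fixed bounded set. They stay in a fixed bounded set. Let $\Delta=(y'_l-y_l)_{0\leq l\leq j}$, and let $\mathcal{E}_q$ be the event
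\[
|\Delta(t_q)|\leq\frac{2^{(j+2)(q+1)}}{\kappa_q},\qquad\Big|\sin\frac{\kappa_q\Delta_j(t_q)}{2}\Big|\geq2^{-q}.
\]
We condition on the angles used before time $t_q$ and assume that $\mathcal{E}_q$ holds. We claim that $\mathcal{E}_{q-1}$ then fails with probability $O(2^{-q})$. Below, $\eta$ denotes any deterministic bound of the form $\kappa^{-\beta+o(1)}$, and $\|\cdot\|_2$ is the conditional $L^2$ norm. We have $\kappa\varepsilon W\leq\eta$ and $|\Delta(t_q)|\leq\eta W$.

On $[r_c,r_c+\delta]$, let $\bar y$ be the solution with $v=0$ that agrees with $y$ at $r_c$. Then $|y_l-\bar y_l|\leq\delta^lW/\sqrt L$, so
\[
\kappa|\Phi_c(t,y(t))-\Phi_c(t,\bar y(t))|\lesssim\kappa\delta^jW/\sqrt L\leq\eta/\sqrt L .
\]
By Taylor's formula, $\Phi_c(t,\bar y(t))$ would equal $y_j(r_c)$ if no terms were omitted from the sum. An omitted index $l$ has $s_l=\infty$, and therefore $\kappa\delta^{j-l}\leq\kappa^{-\beta}$. Hence $\kappa|\Phi_c(t,\bar y(t))-y_j(r_c)|\leq\eta$. Since $\bar y$ depends only on the earlier angles, we obtain
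\begin{equation}\label{eq:kick}
y_0(r_c+\delta)-y_0(r_c)=\frac{W}{\sqrt L}\Big(\cos\big(\vartheta_{q,c}+\kappa y_j(r_c)\big)+\xi_c\Big)+O\Big(\frac{\eta W}{L}\Big),
\end{equation}
where $|\xi_c|\leq\eta$. Both $\xi_c$ and the cosine have mean zero given the earlier angles. The same formula holds for $y'$.

By orthogonality of martingale differences, $\|\Delta_0(t)\|_2\lesssim W$ throughout the layer. Integrating, we get $\|\Delta_l(t)-\Delta_l(t_q)\|_2\lesssim\varepsilon W$ for $l\geq1$. In particular, with $\Theta=\kappa\Delta_j(t_q)$, we have $\|\kappa\Delta_j(r_c)-\Theta\|_2\leq\eta$. In formula \eqref{eq:kick} for $y'$ we may therefore replace $\kappa y'_j(r_c)$ by $\kappa y_j(r_c)+\Theta$. This changes the cosine by a martingale difference of norm at most $\eta$.

The angles $\vartheta'_c=\vartheta_{q,c}+\kappa y_j(r_c)+\Theta/2$ are independent and uniform, because each is uniform given the earlier ones. Put $X=L^{-1/2}\sum_c\sin\vartheta'_c$. Subtracting the two versions of \eqref{eq:kick} and summing gives
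\[
\|\Delta_0(t_q+\varepsilon)+2W\sin(\Theta/2)X\|_2\leq\eta W,\qquad
\|\Delta_l(t_q+\varepsilon)\|_2\leq\eta W\quad(l\geq1).
\]

The input vanishes from $t_q+\varepsilon$ to $t_{q-1}=2t_q$. Hence $\|\Delta(t_{q-1})\|_2\lesssim W$, and by Chebyshev's inequality the first condition in $\mathcal{E}_{q-1}$ fails with probability $O(4^{-q})$. Moreover,
\[
\|\kappa_{q-1}\Delta_j(t_{q-1})-aX\|_2\leq\eta,\qquad
a=-2^{(j+1)q+1}\sin(\Theta/2)\frac{(t_q-\varepsilon)^j}{j!},
\]
and $\mathcal{E}_q$ implies $1\lesssim|a|\leq2^{q+1}$. Up to another event of probability $O(4^{-q})$, the second condition in $\mathcal{E}_{q-1}$ can therefore fail only if $X$ belongs to
\[
\{x\in\R:\ |x|\leq2^q,\ |\sin(ax/2)|\leq2^{2-q}\}.
\]
This set is a union of $O(4^q)$ intervals. Since $|a|\gtrsim1$, its measure under the centered Gaussian law of variance $1/2$ is $O(2^{-q})$. By the Berry--Esseen theorem, the law of $X$ differs from this Gaussian law by $O(L^{-1/2})$ on each interval. As $4^qL^{-1/2}\lesssim2^{-q}$, the claim follows.

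\medskip
\noindent{\it Step 3. Two solutions.}
Start one trajectory at time $t_Q$ from $z\in[0,1]^d$, and the other from the point obtained by adding $\pi/\kappa_Q$ to the coordinate $y_j$. Then $\mathcal{E}_Q$ holds. If $q_0$ is large, Step 2 shows that $\mathcal{E}_{q_0}$ has probability at least $1/2$, for all $z$ and $Q$. On this event, the trajectories are at distance at least $c_0=2^{-q_0}/\kappa_{q_0}$ at time $t_{q_0}$.

Extend both trajectories as constants to $[0,t_Q]$. For fixed angles, let $\Pi_Q$ be the law of the pair $(\omega,\omega')$ when $z$ is uniform in $[0,1]^d$. Let $\mathcal{C}$ be the closed set of pairs with $|\omega(t_{q_0})-\omega'(t_{q_0})|\geq c_0$. By Fubini's theorem and Fatou's lemma, the expectation of $\limsup_Q\Pi_Q(\mathcal{C})$ is at least $1/2$. Fix angles for which this upper limit is at least $1/2$.

The curves are uniformly bounded and uniformly Lipschitz. So a subsequence of $\Pi_Q$ converges narrowly to a measure $\Pi$ with $\Pi(\mathcal{C})\geq1/2$. Since $v$ is continuous, $\Pi$ is concentrated on pairs of integral curves on $[0,T]$ with $\omega(0)=\omega'(0)$. Since the divergence is bounded, the laws of $\omega(t)$ and $\omega'(t)$ under $\Pi_Q$ have uniformly bounded densities. The same is then true under $\Pi$.

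There are disjoint balls $O,O'$ such that the event $\{\omega(t_{q_0})\in O,\ \omega'(t_{q_0})\in O'\}$ has positive $\Pi$-measure. Condition $\Pi$ on this event. The laws of $\omega(t)$ and $\omega'(t)$ are then bounded, compactly supported solutions of \eqref{eq:ce}. They agree at time $0$ and are mutually singular at time $t_{q_0}$.
\end{proof}

\subsection{Thresholds in Special Cases}

We finish by evaluating the criterion in two cases. In the first, only the actuated directions are distinguished.

\begin{corollary}
\textbf{(The controllability index)}
Let $(A,B)$ be controllable with index $\nu\geq2$, and let $0<s\leq1<s_0\leq\infty$. Consider feedback laws in $L^2(0,T;H^s_{\rm loc})$ that also have $s_0$ derivatives in $L^2_{\rm loc}([0,T]\times\Rd)$ along the range of $B$. If
\[
\frac{2\nu-3}{s}+\frac1{s_0}<2\nu-2,
\]
then admissible solutions of \eqref{eq:ce} are unique for every such feedback. If the reverse strict inequality holds, uniqueness fails for some such feedback. For $s_0=\infty$ the critical exponent is $s=1-\frac1{2\nu-2}$.
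\end{corollary}

\begin{proof}
Take $\bs=(s_0,s,\dots,s)$. For $j\geq1$ we have $\gamma_j=s+(1-s/s_0)/(2j)$, which is smallest at $j=\nu-1$. Apply Theorems \ref{thm:unique} and \ref{thm:sharp}.
\end{proof}

The second case is feedback of an output and some of its derivatives. The threshold depends on the number of derivatives that are fed back, and not on the order of the system.

\begin{corollary}
\textbf{(Higher order equations)}
Consider \eqref{eq:high} for $y$ in a Euclidean space of any dimension, with $1\leq r\leq\nu-1$.
\begin{enumerate}
\item If $u$ is bounded and belongs to $L^2(0,T;H^s_{\rm loc})$ with $s>1-\frac1{2r}$, then \eqref{eq:high} has a unique regular Lagrangian flow in phase space. Its continuity equation has a unique admissible solution for every bounded initial probability density.
\item If $0<s<1-\frac1{2r}$, there is a bounded continuous $u$, of class $C^s$ uniformly in time, for which the continuity equation has two different bounded admissible solutions with the same initial density.
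\end{enumerate}
\end{corollary}

\begin{proof}
Put $m=\nu-1$ and $z_l=y^{(m-l)}$. The system is already in normal form, so $K=0$ in Theorem \ref{thm:sharp}. The closed-loop field is divergence free, because $u$ does not depend on $z_0$. Take $s_l=\infty$ for $l\leq m-r$ and $s_l=s$ otherwise. Then $\gamma(\bs)=s+\frac1{2r}$, and Theorems \ref{thm:unique} and \ref{thm:sharp} apply.
\end{proof}

\end{document}
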